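# Constant-factor approximation and PPAD-hardness for Evers' complementarity problems

Claude

*Autonomous unpublished manuscript*

Evers showed that Lemke's algorithm solves a linear complementarity problem with matrix $M+N$, where $M$ is symmetric positive semi-definite and $N$ is co-positive, whenever a certain linear system is solvable. We determine, up to the value of a constant, how well such problems can be approximated in polynomial time when $N+N'\ge0$. A feasible point with total complementarity gap at most $(\frac12+\varepsilon)\langle z,Nz\rangle$ can be found in polynomial time. For some absolute $\rho_0>0$, reaching the gap $\rho_0\langle z,Nz\rangle$ is PPAD-complete. The proof does not use the PCP conjecture for PPAD. It follows that constant accuracy is PPAD-complete for bi-matrix games with linear side constraints, and for invariant optimal solutions of linear multi-period programs at every rational discount factor in $(0,1)$.

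*Key words*: Linear Complementarity, Approximation, PPAD, Bi-matrix Games, Multi-period Programs.

## 1. Introduction

Given $n\times n$-matrices $M,N$ and an $n$-vector $c$, consider the problem

$$(M+N)z-w=c,\qquad z,w\ge0,\qquad \langle z,w\rangle=0. \tag{1}$$

A prime denotes transposition, and inequalities hold componentwise. Evers [13, Corollary 2.1] proved that Lemke's algorithm [18] solves (1) if $M$ is symmetric positive semi-definite, $N$ is co-positive, and the system

$$Mx-N'y\ge c,\qquad y\ge0 \tag{2}$$

is solvable. In each of his applications $N+N'\ge0$. We call $(M,N,c)$ *admissible* if the data are rational, $M$ is symmetric positive semi-definite, $N+N'\ge0$, and (2) is solvable.

One of these applications, concave quadratic programming, is solvable in polynomial time [17]. Another, bi-matrix games, is PPAD-complete [11, 9]. The third is the computation of invariant optimal solutions of multi-period programs, a problem going back to Hansen and Koopmans [15]. Since exact solutions are hard to find in general, we ask how close one can get.

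Call $(z,w)$ *feasible* if it satisfies the linear constraints in (1), and a *$\rho$-solution* if in addition

$$\langle z,w\rangle\le\rho\,\langle z,Nz\rangle. \tag{3}$$

The quantity $\langle z,Nz\rangle$ is the natural unit. Replacing $N$ by its skew-symmetric part gives a convex problem, whose solutions are $1$-solutions. In a game with non-negative losses, (3) compares total regret with total loss. In a multi-period program it compares the duality gap with the interest on the capital stock. We show that $\rho=\frac12+\varepsilon$ is attainable in polynomial time, while a small constant $\rho$ is PPAD-complete.

The second result differs from earlier hardness results at constant accuracy. Those of Rubinstein [22] and of Deligkas, Fearnley, Hollender and Melissourgos [12] require *each* of many conditions to hold approximately. For a sum such as $\langle z,w\rangle$ they give only inverse polynomial accuracy. Hardness when a constant fraction of the conditions may fail is the PCP conjecture for PPAD of Babichenko, Papadimitriou and Rubinstein [3]. Rubinstein [21] obtained hardness for constant average error, but for a nonlinear map given by a circuit. We know of no earlier unconditional result of this kind for explicit linear data.

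We neither use nor prove the conjecture. Instead we exploit the fact that the linear constraints in (1) hold exactly: they can test an error-correcting code.

Several ingredients are borrowed. Embedding a path in a vector field goes back to Hirsch, Papadimitriou and Vavasis [16], and labelling its vertices by codewords to [21]. We use the low-degree extension [2], a local relaxation as in linear programming decoding [14], and reversible computation [5]. Codes combined with exact linear constraints have also replaced the PCP theorem in proofs of NP-hardness [6]. Our algorithm resembles the continuous greedy method [8].

## 2. The main theorem

**Theorem 2.0.**

(a) *For admissible data and rational $\varepsilon\in(0,1]$, a $(\frac12+\varepsilon)$-solution can be computed in time polynomial in the input length and $1/\varepsilon$.*

(b) *There is an absolute constant $\rho_0>0$ such that finding a $\rho_0$-solution for admissible data is PPAD-complete, even if $M=0$.*

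**Corollary 2.1.** *Unless every problem in PPAD is solvable in polynomial time, the infimum of the values $\rho$ attainable in polynomial time for admissible data lies in $(0,\frac12]$.*

We do not determine this infimum, and we do not compute $\rho_0$. The theorem rests on three propositions. Put

$$P:=\tfrac12(N+N')\ge0,\qquad K:=\tfrac12(N-N'),\qquad H:=M+K.$$

Fix a solution $(x^\circ,y^\circ)$ of (2) of polynomial length, so that $Mx^\circ+Ky^\circ\ge c+Py^\circ$. Let

$$C_0:=|\langle c,y^\circ\rangle|+\tfrac14\langle x^\circ+y^\circ,M(x^\circ+y^\circ)\rangle .$$

For $f\ge0$ consider the convex problem

$$x\ge0,\qquad Hx+f-c\ge0,\qquad\langle x,Hx+f-c\rangle=0. \tag{4}$$

**Proposition 2.2.** *Every solution of (4) satisfies*

$$\langle x,Mx\rangle-\langle c,x\rangle=-\langle x,f\rangle,\qquad \langle x,Py^\circ\rangle\le\langle y^\circ,f\rangle+C_0. \tag{5}$$

*There is a computable integer $R$ of polynomial length such that, for every rational $f\ge0$ with $\langle y^\circ,f\rangle\le2C_0$, a basic solution of (4) with $\|x\|_\infty\le R$ can be found in polynomial time.*

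**Proof.** The equality in (5) holds because $K$ is skew-symmetric. Multiply $Mx^\circ+Ky^\circ\ge c+Py^\circ$ by $x$, multiply $Hx+f\ge c$ by $y^\circ$, and add. This gives

$$\langle x,Py^\circ\rangle\le\langle y^\circ,f\rangle-\langle c,y^\circ\rangle+\langle x,M(x^\circ+y^\circ)\rangle-\langle c,x\rangle .$$

Since $\langle c,x\rangle\ge\langle x,Mx\rangle$, completing the square proves the inequality in (5).

Choose an integer $T_0\ge1$ of polynomial length with $T_0\ge2C_0/y_i^\circ$ whenever $y^\circ_i>0$. By Cramer's rule there is $\Gamma\ge2$ of polynomial length with the following property. If (4) is restricted to an index set $J$ on which $f_i\le T$, where $T\ge1$, then every basic solution, extended by zeros, has $\|x\|_\infty\le\Gamma T$ and $\|Hx-c\|_\infty\le\Gamma T$.

For some $T=T_0\Gamma^j$ with $0\le j\le n$, no component of $f$ lies in $(T,\Gamma T]$. Take $J:=\{i\mid f_i\le T\}$. This set contains the support of $y^\circ$. Also $(Mx^\circ)_J$ lies in the range of $M_{JJ}$, because $M$ is positive semi-definite. Hence the restricted problem satisfies Evers' condition and is solvable. A basic solution is found by convex quadratic programming [17] followed by linear programming. Extended by zeros it solves (4), since $f_i>\Gamma T$ outside $J$. Take $R:=T_0\Gamma^{n+1}$. ∎

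A polytope is *explicit* if it is given as a coordinate projection of a system of rational linear inequalities in bounded variables.

**Proposition 2.3.** *There is an absolute constant $\varepsilon_0\in(0,1]$ for which the following problem is PPAD-hard. The input is a non-empty explicit polytope $X\subset[0,1]^n$, a rational matrix $Z$ whose absolute row and column sums are at most $1$, and a rational $b\in[-1,1]^n$. Find $\xi\in X$ with*

$$\langle Z\xi+b,\ \xi-\tilde\xi\rangle\le\varepsilon_0n\qquad\text{for all }\tilde\xi\in X. \tag{6}$$

This is proved in Section 3.

**Proposition 2.4.** *Let $Y=\{x\ge0\mid Ex\le d\}$ be non-empty, the system including an upper bound on each variable. Let $C\ge0$, and let all data be rational. Then*

$$M:=0,\qquad N:=\begin{pmatrix}C&E'\\-E&0\end{pmatrix},\qquad c:=(-b,-d)$$

*are admissible. If $z=(x,u)$ is feasible, then $x\in Y$, $\langle z,Nz\rangle=\langle x,Cx\rangle$, and $\langle Cx+b,x-\tilde x\rangle\le\langle z,w\rangle$ for all $\tilde x\in Y$.*

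**Proof.** System (2) reads $E'u\ge C'x-b$, $Ex\le d$, $x,u\ge0$. It is solved by any $x\in Y$ together with large multipliers on the upper bounds. For feasible $z$ we have $\langle z,w\rangle=\langle Cx+b,x\rangle+\langle u,d\rangle$. Moreover $\langle Cx+b,\tilde x\rangle\ge-\langle u,E\tilde x\rangle\ge-\langle u,d\rangle$. The other statements are immediate. ∎

**Proof of Theorem 2.0(a).** Let $\mathbf 1$ be the vector of ones, and let $\eta>0$ be a small number, fixed below. Start with $z=0$, $t=0$, and repeat these steps until $t=1$:

(i) solve (4) with $f:=Pz$, using Proposition 2.2;

(ii) let $\tau^*$ be the largest of $1,\frac12,\frac14,\dots$ with $\tau^*x\le\varepsilon(z+\eta\mathbf 1)$, and put $\tau:=\min(\tau^*,1-t)$;

(iii) replace $z$ by $z+\tau x$, and $t$ by $t+\tau$.

By (5), a step multiplies $\langle y^\circ,Pz\rangle+C_0$ by at most $1+\tau$. Hence $\langle y^\circ,Pz\rangle\le(e-1)C_0\le2C_0$ throughout. So Proposition 2.2 always applies, and $\|z\|_\infty\le R$.

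Each step except the last multiplies some $z_i+\eta$ by more than $1+\varepsilon/2$. There are therefore $O(n\varepsilon^{-1}\log(2+R/\eta))$ steps. As the solutions $x$ are basic, each step adds a number of bits to the common denominator of $z$ that is polynomial in the input length and $\log(1/\varepsilon\eta)$.

Let $z_j,x_j,\tau_j$ belong to step $j$, and let $z=\sum\tau_jx_j$ be the result. We have $\sum\tau_j=1$ and $z_j\le z$. Averaging the inequalities $Hx_j+Pz_j\ge c$ therefore gives $(H+P)z\ge c$, so $z$ is feasible.

Write $\Theta:=\langle z,Pz\rangle=\langle z,Nz\rangle$ and $S:=\sum\tau_j\langle x_j,Pz_j\rangle\ge0$. By convexity and (5),

$$\langle z,w\rangle=\langle z,Mz\rangle-\langle c,z\rangle+\Theta\le\Theta-S.$$

On the other hand, by (ii),

$$\Theta=\sum_j\big(2\tau_j\langle x_j,Pz_j\rangle+\tau_j^2\langle x_j,Px_j\rangle\big)\le(2+\varepsilon)S+\beta,\qquad\beta:=\eta R\langle\mathbf 1,P\mathbf 1\rangle .$$

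Thus $\langle z,w\rangle\le(\frac12+\frac\varepsilon4)\Theta+\frac\beta2$. If $\beta\le\varepsilon\Theta$, we are done.

Otherwise $\langle z,w\rangle\le\Theta<\beta/\varepsilon$. Select the smaller of $z_i,w_i$ for each $i$, and minimize the sum of the selected variables over the feasible polyhedron. The minimum is at most $n\sqrt{\beta/\varepsilon}$. It is attained at a vertex, so it is either $0$ or at least $2^{-L}$, with $L$ polynomial in the input length. Choose $\eta$ of polynomial length such that $n\sqrt{\beta/\varepsilon}<2^{-L}$. The minimum is then $0$, and we obtain an exact solution of (1). ∎

**Proof of Theorem 2.0(b).** Lemke's path can be oriented locally [23]. By Evers' theorem on rays [13, Theorem 2.0], its ends other than the start yield solutions of (1). So finding an exact solution is in PPAD; see [20, 1].

For hardness, take an instance of Proposition 2.3 and write $Z=Z_+-Z_-$ with positive and negative parts. Add variables $\bar\xi=\mathbf 1-\xi$. Then

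$$Z\xi+b=Z_+\xi+Z_-\bar\xi+(b-Z_-\mathbf 1).$$

Apply Proposition 2.4 with this operator in the rows of $\xi$, and with zero rows for $\bar\xi$ and the auxiliary variables of $X$. Then $\langle z,Nz\rangle\le\sum|Z_{ij}|\le n$. Every $\varepsilon_0$-solution therefore yields (6). ∎

## 3. Variational inequalities on explicit polytopes

We prove Proposition 2.3 by a reduction from End-of-Line, the problem defining PPAD [20, 11]. Its input consists of Boolean circuits $\mathsf S,\mathsf P$ mapping bit strings to strings of the same length, with $\mathsf P(0)=0\ne\mathsf S(0)$. A solution is a string $a$ with $\mathsf P(\mathsf S(a))\ne a$, or a string $a\ne0$ with $\mathsf S(\mathsf P(a))\ne a$.

An *end* of a directed graph is a vertex incident with exactly one arc. The symbol $\oplus$ denotes bitwise addition modulo 2.

**Proposition 3.1.** *From $\mathsf S,\mathsf P$ one can compute in polynomial time a list of pairs $(\varphi_j,\Delta_j)$, each assigned to class $0$ or class $1$. Here $\varphi_j$ is a conjunction of clauses of at most three literals in $m$ bits, and $\Delta_j\in\{0,1\}^m$. The graph with an arc $s\to s\oplus\Delta_j$ whenever $s$ satisfies $\varphi_j$ has these properties:*

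(i) *At most one index $j$ gives an arc leaving a given vertex, and at most one gives an arc entering it. Consecutive arcs have different classes.*

(ii) *There is a known path $s_0\to s_1\to s_2$. Its first arc has class $0$, and no arc enters $s_0$.*

(iii) *Every end other than $s_0$ yields a solution of End-of-Line.*

**Proof.** Use a memory with registers $a,u,v$ and one bit for each gate of $\mathsf S$ and $\mathsf P$, gates having at most two inputs. Initially everything except $a$ is zero.

Program I moves $a$ into $u$, clearing $a$. It then evaluates the gates of $\mathsf S$ on $u$, copies the output to $v$, and evaluates the gates of $\mathsf P$ on $v$. Program II does the same with $(u,\mathsf S)$ and $(v,\mathsf P)$ interchanged. Both programs consist of $T$ instructions, each adding to one bit a function of at most two other bits. Each instruction is its own inverse.

The memory states reachable after a given number of instructions are described by conditions on at most three bits each: unused and cleared bits are zero, and computed bits have the correct values. Program I on input $a$ and Program II on input $\tilde a$ finish in the same state exactly when $\mathsf S(a)=\tilde a$ and $\mathsf P(\tilde a)=a$.

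Add a binary clock modulo $2T+2$. For $0\le t\le T$, clock value $t$ goes with the states after $t$ instructions of I. Clock value $2T+1-t$ goes with the states after $t$ instructions of II. An arc advances the clock and executes an instruction of I or undoes one of II. The steps $T\to T+1$ and $2T+1\to0$ leave the memory unchanged, and require it to be valid for both clock values.

Each clock value gives at most two pairs $(\varphi_j,\Delta_j)$, according to whether the instruction changes its bit. Classes are given by the parity of the clock. The ends are the final states of I with $\mathsf P(\mathsf S(a))\ne a$ and the final states of II with $\mathsf S(\mathsf P(a))\ne a$. Take for $s_0$ the final state of II on input $0$, and number the classes accordingly. ∎

We now encode the vertices. Let $k\ge2$ be least with $k^k\ge m$. Let $\mathbf F$ be a field with $q$ elements, where $q$ is a power of two and $100k^2\le q<200k^2$. Then $q^k$ is polynomial in $m$.

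Fix $I\subset\mathbf F$ with $|I|=k$, and $m$ *message points* in $I^k$. The *codeword* of $s\in\{0,1\}^m$ is the polynomial on $\mathbf F^k$, of degree less than $k$ in each variable, that equals $s$ at the message points and vanishes elsewhere on $I^k$. It depends additively on $s$.

A *table* $x$ assigns a probability vector $x(p)$ on $\mathbf F$ to each $p\in\mathbf F^k$, subject to two conditions:

- For each axis-parallel line there is a distribution on univariate polynomials of degree less than $k$ whose marginals at the points of the line are the $x(p)$.
- $x(p)$ is concentrated on $\{0,1\}$ at message points, and on $\{0\}$ at the other points of $I^k$.

Let $e_s$ be the table concentrated on the codeword of $s$, and abbreviate $e_i:=e_{s_i}$. Let $L_j$ consist of the tables for which, in every clause of $\varphi_j$, the probabilities that the literals are true add up to at least $1$. Write $x\oplus\Delta$ for the table obtained by translating each $x(p)$ by the value at $p$ of the codeword of $\Delta$. For $i=0,1$ put

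$$\Pi_i:=\operatorname{conv}\bigcup_{j\text{ of class }i}\{(x,\ x\oplus\Delta_j)\mid x\in L_j\}.$$

There are only $q^k$ polynomials on each line. By the usual description of the convex hull of a union [4], $\Pi_0$ and $\Pi_1$ are thus explicit polytopes of polynomial size. Their elements are pairs of tables, and $\Pi_i$ contains $(e_s,e_{\tilde s})$ for each arc $s\to\tilde s$ of class $i$.

Define

$$D_p(x,y):=1-\langle x(p),y(p)\rangle,\qquad D(x,y):=q^{-k}\sum_pD_p(x,y).$$

Thus $D_p$ is the probability that independent samples from $x(p)$ and $y(p)$ differ. The function $D$ is affine in each argument and satisfies the triangle inequality.

**Proposition 3.2.** *Let $x,y$ be tables.*

(i) *$D(x,y)\ge0.99\,D_p(x,y)$ for every $p$. In particular $D(e_s,e_{\tilde s})\ge0.99$ for $s\ne\tilde s$.*

(ii) *If $D(x,y)\le0.01$, there is $s$ such that $D(x,e_s)$ and $D(y,e_s)$ are at most $D(x,y)$.*

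(iii) *If $(x_1,x_2)\in\Pi_i$ and $D(x_1,e_s)\le0.1$, there is an arc $s\to\tilde s$ of class $i$, and $D(x_2,e_{\tilde s})\le4D(x_1,e_s)$. The same holds with $x_1,x_2$ interchanged and the arc reversed.*

(iv) *If $D(x,e_s)\le0.1$, then $D(x,e_s)+D(y,e_s)\le\frac43D(x,y)$.*

**Proof.** (i) On an axis-parallel line $\ell$, draw polynomials independently from the distributions belonging to $x$ and $y$. Let $\theta_\ell$ be the probability that they differ. Distinct polynomials agree at fewer than $k$ points. So, for every $p\in\ell$,

$$\frac1q\sum_{\tilde p\in\ell}D_{\tilde p}(x,y)\ge\Big(1-\frac kq\Big)\theta_\ell\ge\Big(1-\frac kq\Big)D_p(x,y). \tag{7}$$

Apply (7) in each of the $k$ directions in turn, and use $(1-k/q)^k\ge0.99$.

(ii) By (i) and (7), all $D_p$ and all $\theta_\ell$ are less than $0.02$. Hence $x(p)$ and $y(p)$ have a common most likely symbol $\omega(p)$, of probability at least $1-D_p$ under each. On each line, some polynomial has probability above $0.98$ for $x$, and so it coincides there with $\omega$. A function of degree less than $k$ on every axis-parallel line has degree less than $k$ in each variable. In view of its values on $I^k$, $\omega$ is a codeword. This proves (ii).

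(iii) Write $x_1=\sum\mu_jx^j$ and $x_2=\sum\mu_j(x^j\oplus\Delta_j)$, with $x^j\in L_j$ and convex weights $\mu_j$. If $s$ violates a clause of $\varphi_j$, then $D_p(x^j,e_s)\ge\frac13$ at one of the points of that clause. By (i), $D(x^j,e_s)\ge0.33$. Hence $s$ satisfies some $\varphi_{j^*}$ of class $i$, and $j^*$ is unique. With $\tilde s:=s\oplus\Delta_{j^*}$,

$$D(x_2,e_{\tilde s})\le\mu_{j^*}D(x^{j^*},e_s)+\sum_{j\ne j^*}\mu_j\le D(x_1,e_s)/0.33 .$$

The reverse statement follows in the same way from $D(x^j\oplus\Delta_j,e_s)=D(x^j,e_{s\oplus\Delta_j})$.

(iv) Put $a:=D_p(x,e_s)$ and $b:=D_p(y,e_s)$. By (i), $a<\frac18$. So $D_p(x,y)\ge a+b-2ab\ge\frac34(a+b)$. Average over $p$. ∎

Next we define a nonlinear problem. Its variables are $(x_1,x_2)\in\Pi_0$, $(y_1,y_2)\in\Pi_1$ and $\lambda,\sigma\in[-2,2]$. Write $t_\pm:=\max(\pm t,0)$, put $\delta:=1/200$, and let

$$\begin{aligned}
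U&:=\lambda_+D(x_1,x_1)+\lambda_-D(y_1,y_1)+\sigma_+D(x_2,y_1)+\sigma_-D(y_2,x_1)+600(\lambda-1)_+D(x_1,e_0),\\
f&:=\max\Big\{1-\max(|\lambda|,|\sigma|),\ \min\big(\lambda,\ 1-\sigma,\ \tfrac12-D(x_1,e_0)\big)\Big\},\\
g&:=U+(-1-\sigma)_+-\delta .
\end{aligned}$$

The idea is that, as $(\lambda,\sigma)$ runs round the boundary of $[-1,1]^2$, the two pairs of tables take turns in holding an arc while the other pair moves to the next one. The value $U=0$ can be maintained until the path ends.

An *$\eta$-rest point* is a point satisfying two conditions:

- With $\lambda,\sigma$ fixed, the derivative of $U$ along the segment to any point of $\Pi_0\times\Pi_1$ is at least $-\eta$.
- $g\cdot(\tilde\lambda-\lambda)\le\eta$ and $f\cdot(\tilde\sigma-\sigma)\le\eta$ for all $\tilde\lambda,\tilde\sigma\in[-2,2]$.

Call a table $x$ *close to* $s$ if $D(x,e_s)\le0.1$. By Proposition 3.2(i), $s$ is then recovered by taking most likely symbols.

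**Proposition 3.3.** *There is an absolute constant $\eta>0$ such that, at every $\eta$-rest point, one of $x_1,x_2,y_1,y_2$ is close to an end other than $s_0$.*

**Proof.** Suppose not, and take a sequence of instances and counterexamples with $\eta\to0$. Passing to a subsequence, we may assume that $\lambda$, $\sigma$ and the five values of $D$ in $U$ converge. Below, numerical relations refer to the limits, and statements about tables refer to all late members of the sequence. In the limit,

$$\begin{aligned}&g\le0\text{ unless }\lambda=2,&&g\ge0\text{ unless }\lambda=-2,\\&f\le0\text{ unless }\sigma=2,&&f\ge0\text{ unless }\sigma=-2.\end{aligned}$$

At $\sigma=2$ we would have $f=-1$. So $\sigma<2$ and $f\le0$.

We use the following *descent argument*. Suppose both arguments of a term $D(x,y)$ move towards the same $e_s$, and one of them is close to $s$. By Proposition 3.2(iv), the derivative of the term is

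$$D(x,e_s)+D(y,e_s)-2D(x,y)\le-\tfrac23D(x,y).$$

Suppose arcs of classes $0$ and $1$ can be chosen as targets for $(x_1,x_2)$ and $(y_1,y_2)$ so that this happens in every term of $U$ with positive limiting weight. Then the first rest condition forces $U=0$.

*Case 1: $\lambda=2$.* Move only $(x_1,x_2)$, towards $(e_0,e_1)$. The first four terms of $U$ together have derivative at most $6$. Hence $600\,D(x_1,e_0)\le6$. Now $f\le0$ gives $\sigma\ge1$, and then $f\ge0$ gives $\sigma=1$. Thus

$$\lambda>1,\qquad\sigma=1,\qquad D(x_1,e_0)\le0.01. \tag{8}$$

Whenever (8) holds, $x_2$ is close to $s_1$ by Proposition 3.2(iii). Descent towards $(e_0,e_1)$ and $(e_1,e_2)$ gives $U=0$. So $g=-\delta$, contradicting $g\ge0$.

In the remaining cases $\lambda<2$, so $g\le0$. Hence $U\le\delta$ and $\sigma\ge-1-\delta$. It follows that $f=0$, and so $\max(|\lambda|,|\sigma|)\ge1$.

*Case 2: $\lambda<2$ and $\max(|\lambda|,|\sigma|)>1$.* Here the minimum in the definition of $f$ is zero. So $\lambda\ge0$, $\sigma\le1$ and $D(x_1,e_0)\le\frac12$. Moreover $\sigma<-1$ or $\lambda>1$.

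If $\sigma<-1$, then $D(y_2,x_1)\le\delta$. By Proposition 3.2(ii) and (iii), $x_1$ is close to a vertex with an entering arc. That vertex is not $s_0$, so $D(x_1,e_0)\ge0.89$, a contradiction.

If $\lambda>1$, then $D(x_1,x_1)\le\delta$, so $D(x_1,e_s)\le\delta$ for some $s$. Since $D(x_1,e_0)\le\frac12$, we have $s=s_0$. The minimum in $f$ can then vanish only if $\sigma=1$. This is (8), which is impossible.

*Case 3: $\max(|\lambda|,|\sigma|)=1$.* Here $g=0$, so $U=\delta$. The last term of $U$ has weight zero. We show that descent applies, which is a contradiction.

If $\sigma=1$, then $D(x_2,y_1)\le\delta$. By Proposition 3.2(ii) and (iii), there is a vertex with an entering arc of class $0$ and a leaving arc of class $1$, and all four tables are close to the corresponding vertices. Take these arcs as targets. The case $\sigma=-1$ is symmetric.

If $|\sigma|<1$ and $\lambda=1$, then $D(x_1,x_1)\le\delta$. So $x_1,x_2$ are close to the vertices of an arc $s\to\tilde s$ of class $0$, which we take as their target. We have $s\ne s_0$, since otherwise $f>0$. Also $\tilde s\ne s_0$. By assumption, neither vertex is an end. As the target for $(y_1,y_2)$ take the arc leaving $\tilde s$ if $\sigma\ge0$, and the arc entering $s$ if $\sigma<0$.

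If $|\sigma|<1$ and $\lambda=-1$, then likewise $y_1,y_2$ are close to the vertices of an arc $s\to\tilde s$ of class $1$, their target. Now $s\ne s_0$ because of the class, and again neither vertex is an end. As the target for $(x_1,x_2)$ take the arc entering $s$ if $\sigma\ge0$, and the arc leaving $\tilde s$ if $\sigma<0$. ∎

**Proof of Proposition 2.3.** It remains to make the problem affine. A *site* is a pair $i=(p,\chi)$, where $p\in\mathbf F^k$ and $\chi:\mathbf F\to\{\pm1\}$ is an additive character. There are $\nu:=q^{k+1}$ sites, and "avg" denotes the average over them.

For a table $x$ put $\hat x_i:=\sum_{a\in\mathbf F}x(p)_a\,\chi(a)\in[-1,1]$. By Parseval's identity, $D(x,y)=1-\operatorname{avg}\hat x_i\hat y_i$. Collect the values at site $i$ in

$$\xi_i:=(\hat x_{1,i},\hat x_{2,i},\hat y_{1,i},\hat y_{2,i},\hat e_{0,i},\lambda,\sigma)\in[-2,2]^7.$$

The possible vectors $\xi$ form an explicit polytope $\Xi$, and $\xi$ determines the tables.

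The five values of $D$ in $U$ form a vector $\mu=\operatorname{avg}\psi(\xi_i)\in[0,1]^5$, where $\psi$ is a fixed quadratic map. Let $\Phi(\xi_i,\mu)\in\mathbf R^7$ consist of $\nu$ times the four partial derivatives of $U$ with respect to the table coordinates at site $i$, followed by $0,-g,-f$. The continuous map $\Phi$ does not depend on the instance. Varying one group of variables at a time shows that $\xi$ is an $\eta$-rest point if

$$\operatorname{avg}\langle\Phi(\xi_i,\mu),\ \xi_i-\tilde\xi_i\rangle\le\eta\qquad\text{for all }\tilde\xi\in\Xi. \tag{9}$$

Let $\kappa(t):=\min(1,\max(0,t))$, applied componentwise. By Cybenko's theorem [10], every continuous map on a box is a uniform limit of maps $W\kappa(V(\cdot))$ with $W$ linear and $V$ affine. We may take their coefficients rational. Choose $W_2\kappa(V_2(\cdot))$ within $\eta_2$ of $\Phi$. Then choose $W_1\kappa(V_1(\cdot))$ within $\eta_1$ of $\psi$.

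At each site introduce vectors $a_i,h_i$ in unit cubes whose dimensions match $V_1,V_2$. On the product of $\Xi$ with these cubes, consider the affine operator whose components for $\xi_i,a_i,h_i$ are, respectively,

$$W_2h_i,\qquad a_i-V_1(\xi_i),\qquad h_i-V_2\big(\xi_i,\operatorname{avg}_jW_1a_j\big).$$

Suppose that at some point the left side of (6), formed with this operator, is at most $\varepsilon\nu$ for every comparison point. Its maximum is a sum of non-negative contributions from the factors of the product. A scalar $a\in[0,1]$ with operator component $a-t$ contributes at least $(a-t)(a-\kappa(t))\ge(a-\kappa(t))^2$.

Hence $a_i$ and $h_i$ differ from $\kappa(V_1(\xi_i))$ and $\kappa(V_2(\xi_i,\operatorname{avg}_jW_1a_j))$ by at most $\sqrt\varepsilon$ on average. It follows that

$$\operatorname{avg}\|W_2h_i-\Phi(\xi_i,\mu)\|\le\eta_2+C_2\big(\eta_1+C_1\sqrt\varepsilon\big).$$

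Here $C_2$ depends only on $W_2,V_2$, and $C_1\ge1$ only on $W_1$. The factor $\Xi$ contributes at most $\varepsilon\nu$, and its coordinates are bounded. Choosing $\eta_2$, then $\eta_1$, then $\varepsilon$ small enough therefore gives (9). All three are absolute constants. By Propositions 3.3 and 3.1 we obtain a solution of End-of-Line.

The dimension is a constant multiple of $\nu$. The absolute row and column sums of the operator, and its constant terms, are bounded by absolute constants. Rescale the variables to $[0,1]$ and divide the operator by a constant. ∎

## 4. Bi-matrix games with side constraints

Let two players choose $x$ and $y$ from non-empty polytopes $X$ and $Y$, given by rational inequalities in the non-negative orthants. Their losses are $\langle x,Ay\rangle$ and $\langle x,By\rangle$, with rational $A,B$. A player's *regret* is the amount that can be saved by a unilateral change.

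When $X$ and $Y$ are simplices and the losses lie in $[0,1]$, any constant regret is attainable in quasi-polynomial time [19]. Part (b) below shows that this fails for general polytopes, unless all of PPAD is solvable in quasi-polynomial time.

**Theorem 4.0.**

(a) *If $A,B\ge0$, a pair whose total regret is at most $\frac12+\varepsilon$ times its total loss can be found in time polynomial in the input length and $1/\varepsilon$.*

(b) *There is an absolute constant $\varepsilon_1>0$ such that finding a pair with both regrets at most $\varepsilon_1$ is PPAD-complete for games whose losses on $X\times Y$ lie in $[0,1]$.*

**Proof.** For (a), apply Proposition 2.4 to $X\times Y$ with $b:=0$ and $C:=\begin{pmatrix}0&A\\B'&0\end{pmatrix}$, and use Theorem 2.0(a). Negative entries can be removed by complementary variables, as in the proof of Theorem 2.0(b). This gives membership in PPAD for (b).

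For hardness, take an instance of Proposition 2.3 and an integer $J$. The first player chooses $\xi\in X$, together with its auxiliary variables. The second chooses, for each $i$, a distribution $v_i$ on $\{0,1/J,\dots,1\}$, with mean $y_i$. The losses are

$$\frac1n\langle Zy+b,\xi\rangle,\qquad\frac1n\sum_i\sum_av_i(a)\big(\tfrac12a^2-a\xi_i\big).$$

Suppose both regrets are at most $\varepsilon$. Completing the square in the second loss gives $\frac1n\|y-\xi\|_2^2\le2\varepsilon+1/(4J^2)$. The left side of (6) is at most $\varepsilon n+\|y-\xi\|_1$. So (6) holds for suitable absolute constants $\varepsilon$ and $J$.

Both losses lie in $[-2,2]$. After giving each player a coordinate fixed at $1$, we can make them bilinear and rescale them to $[0,1]$. ∎

## 5. Invariant optimal solutions in multi-period problems

We take the model of [13, Section 5] with an infinite horizon. A *program* from $x_0$ is a sequence $x_t\ge0$ with $Ax_t\le Bx_{t-1}+r$ for $t\ge1$. The return in one period is $G(x):=\langle p,x\rangle-\frac12\langle x,Qx\rangle$. Define the optimal value

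$$V(x_0):=\sup\ \limsup_{h\to\infty}\ (1-\pi)\sum_{t=1}^h\pi^{t-1}G(x_t),$$

the supremum being over programs from $x_0$.

We assume rational data and Evers' conditions: $0<\pi<1$, $Q$ is symmetric positive semi-definite, $B\ge0$, and

$$(A-B)'u\ge p,\qquad(A-\pi B)x\le r,\qquad x,u\ge0 \tag{10}$$

is solvable. Then the data

$$M:=\begin{pmatrix}Q&0\\0&0\end{pmatrix},\qquad N:=\begin{pmatrix}0&(A-\pi B)'\\-(A-B)&0\end{pmatrix},\qquad c:=(p,-r)$$

are admissible, and for $z=(x,u)$ we have $\langle z,Nz\rangle=(1-\pi)\langle u,Bx\rangle$.

Call $x\ge0$ *sustainable* if $Ax\le Bx+r$. The constant program at such an $x$ has value $G(x)$. For an invariant optimal solution, $G(x)=V(x)$.

**Theorem 5.0.**

(a) *Under these conditions one can find, in time polynomial in the input length and $1/\varepsilon$, a feasible $z=(x,u)$ for which $x$ is sustainable and*

$$V(x)-G(x)\le\langle z,w\rangle\le(\tfrac12+\varepsilon)(1-\pi)\langle u,Bx\rangle .$$

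(b) *There is an absolute constant $\varepsilon_2>0$ such that, for every rational $\pi\in(0,1)$, finding a sustainable $x$ with $G(x)\ge(1-\varepsilon_2)V(x)$ is PPAD-complete for models that satisfy these conditions, have $Q=0$, and have all feasible returns in $[0,1]$.*

**Proof.** (a) By Theorem 2.0(a), only the first inequality needs proof. Write $w=(v,y)$. For a program from $x_0=x$ put $\beta_t:=\langle u,B(x_t-x)\rangle$. Concavity and feasibility give

$$G(x_t)-G(x)\le\langle u,(A-\pi B)(x_t-x)\rangle+\langle v,x\rangle\le\beta_{t-1}-\pi\beta_t+\langle z,w\rangle .$$

Multiply by $\pi^{t-1}$ and sum over $t\le h$. The terms in $\beta$ add up to $-\pi^h\beta_h\le\pi^h\langle u,Bx\rangle$, and this bound tends to $0$. This proves (a). Applied to an exact solution of (1), it also gives membership in PPAD for (b).

(b) Take an instance of Proposition 2.3. Following an idea of Boldrin and Montrucchio [7], we build the operator into a quadratic penalty. For $a,\xi\in[0,1]^n$ put

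$$E(a,\xi):=Za+b+(I-\pi Z)(\xi-a),\qquad \ell(a,\xi):=\frac1{2n}\|E(a,\xi)\|_2^2 ,$$

where $I$ is the identity matrix. The components of $E$ lie in $[-4,4]$, so $0\le\ell\le8$. The column sums of $Z$ give

$$|\ell(a,\xi)-\ell(\tilde a,\xi)|\le\frac{12}n\|a-\tilde a\|_1. \tag{11}$$

Replace each square by the maximum of a constant number of its tangents. This gives a piecewise linear convex $\tilde\ell\ge0$ with $0\le\ell-\tilde\ell\le\varepsilon_0^2/64$.

The variables of one period are $\xi\in X$, vectors $a,s,k,\bar k\in[0,1]^n$, the return $\omega\in[0,1]$, and the auxiliary variables needed for $X$ and $\tilde\ell$. Let $\bar s$ be the mean of the components of $s$. Within a period we require

$$k=\pi a+(1-\pi)\xi,\qquad\bar k=\mathbf 1-k,\qquad\omega\le1-\tfrac1{32}\big(\tilde\ell(a,\xi)+24\bar s\big).$$

Periods are linked by

$$a_t-(1-\pi)s_t\le k_{t-1},\qquad\mathbf 1-a_t-(1-\pi)s_t\le\bar k_{t-1}.$$

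Thus $B\ge0$. The primal part of (10) is solved by $a=k=\xi$, $s=\mathbf 1$, $\omega=0$. The dual part is solved by a unit multiplier on $\omega\le1$.

Let $x$ be sustainable. The linking constraints give $|a-\xi|\le s$ componentwise, and hence also $|k-\xi|\le s$. By (11),

$$32(1-G(x))\ge\ell(\xi,\xi)+12\bar s-\varepsilon_0^2/64. \tag{12}$$

Suppose (6) fails for some $\tilde\xi$. Put $d:=\tilde\xi-\xi$ and $\theta:=\varepsilon_0/8$. Consider the program from $x$ with $\xi_t:=\xi+\theta d$, $s_t:=0$, $a_t:=k_{t-1}$ and maximal $\omega_t$. Then $a_t$ differs componentwise by at most $s$ from $a_t^\circ:=\xi+(1-\pi^{t-1})\theta d$, and

$$E(a_t^\circ,\xi_t)=Z\xi+b+\theta\big[(1-\pi^{t-1})Zd+\pi^{t-1}(I-\pi Z)d\big].$$

The bracket has components of absolute value at most $2$. Its average with weights $(1-\pi)\pi^{t-1}$ is exactly $d/(1+\pi)$. Since $\langle Z\xi+b,d\rangle<-\varepsilon_0n$, (11) gives

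$$32(1-V(x))\le\ell(\xi,\xi)-\tfrac12\theta\varepsilon_0+2\theta^2+12\bar s=\ell(\xi,\xi)+12\bar s-\varepsilon_0^2/32 .$$

Together with (12), this yields $V(x)-G(x)\ge\varepsilon_0^2/2048$. As $V(x)\le1$, the choice $\varepsilon_2:=\varepsilon_0^2/4096$ forces (6). ∎
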